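# ONE COEFFICIENT CAN BE AS HARD AS ALL OF THEM: LOWER BOUNDS FOR INITIAL ESTIMATION AND SCREENING IN SIGMOID ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The nonnegative garrote for nonlinear additive regression starts from an estimate that is accurate in every coordinate. We determine how accurate such an estimate can be for $p$ sigmoid components with unknown slopes in a compact interval and Gaussian errors. We construct a design whose condition number is bounded by a large constant, uniformly in $p$ and in the parameter. For this design, no procedure estimates even one specified coefficient uniformly faster than $\min\{1,(p/n)^{1/2}\}$. When $p\log n=o(n)$, nonlinear least squares attains this rate for the whole coefficient vector, while known slopes would give $n^{-1/2}$ for each coefficient. For a known design with $p^2\le n$, we also find the sharp dependence on the concurvity constant. Finally, no screening rule of size $p^{1-\eta}$, with $\eta>0$ fixed, can be relied on to retain a coefficient of the critical order. The lower bounds are worst-case statements that allow many small nonzero coefficients.

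*Key words and phrases:* Concurvity, minimax lower bound, nonlinear regressions, nonnegative garrote, sigmoid function, sure screening, weak identification.

## 1. Introduction

Many variable selection methods rest on a simple feature of linear regression. If the design is well conditioned, each coefficient can be estimated with error $n^{-1/2}$, although the error of the whole vector is $(p/n)^{1/2}$. The nonnegative garrote (Breiman (1995); Yuan and Lin (2007)) uses such coordinatewise accuracy to separate important covariates from the others. For nonlinear models of fixed dimension, the corresponding least squares theory is due to Jennrich (1969) and Wu (1981).

Wu, Xue, Wu, and Wu (2014) extended the garrote, and the independence screening of Fan and Lv (2008), to additive models with components of known nonlinear form. Their leading example, taken from gene regulation, is

$$Y=F_\gamma(X)+\epsilon,\qquad F_\gamma(X)=\sum_{j=1}^p\beta_jf_{\alpha_j}(X_j),\qquad f_\alpha(x)=\frac1{1+e^{-\alpha x}}-\frac12, \tag{1.1}$$

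where $\gamma=(\beta,\alpha)$. Their Theorem 1 requires the garrote penalty to dominate the largest coordinate error $\delta_n$ of an initial estimate, and they take $\delta_n=n^{-1/2}$ for fixed $p$. The linear model suggests that $\delta_n=\{(\log p)/n\}^{1/2}$ should be available for the coefficients when $p$ grows, provided that the design stays well conditioned.

We show that this extension fails. Over designs with a sufficiently large but bounded condition number, the best uniform rate is $(p/n)^{1/2}$ when $p\log n=o(n)$. This is so even for a single coefficient and a known design distribution. The cause is that the slope of a component with coefficient of order $n^{-1/2}$ cannot be learned. The unknown slopes of many such components can together conceal a coefficient $\sqrt p$ times larger.

This loss of identification has been studied by Andrews and Cheng (2012) and, for several additive components, by Cheng (2015). Those papers keep the dimension fixed, and the coefficients retain the root-$n$ rate. In high dimensions, Yang et al. (2015) obtained coordinatewise inference for a known link applied to a linear index, a model with no separate shape parameters. The lower bound of Cai and Guo (2017) for one coefficient of a sparse linear model comes from an unknown design covariance.

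Our mechanism is closer to the incidental parameter problem of Neyman and Scott (1948). The closest sharp result that we know is that of Kotekal and Gao (2024), on estimating a common Gaussian location when a fraction of the observations are shifted. There, partial deconvolution makes the error smaller than the noise level by a logarithmic factor. Our example permits no such gain.

We use the moment matching method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011), with dependent priors drawn from cosets of a sparse binary code. That such cosets can be far apart and yet locally indistinguishable is known in coding theory and property testing (Gallager (1963); Ben-Sasson, Harsha, and Raskhodnikova (2005)). The new step is to represent the code by sigmoid slopes while keeping the entire continuous model well conditioned.

Section 2 gives the construction and the minimax rates. Section 3 treats screening, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

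## 2. Initial Estimation in Nonlinear Additive Models

We observe $n$ independent copies of $(X,Y)$, where $X\in[-1,1]^p$ and $\epsilon\sim N(0,1)$ is independent of $X$. Other error variances follow by rescaling. The slopes lie in $\mathcal H=[\alpha_-,\alpha_+]$, with $0<\alpha_-<\alpha_+<\infty$. Put

$$\Gamma=\mathbb R^p\times\mathcal H^p,\qquad \Gamma_1=\{\gamma\in\Gamma:|\beta|\le1\},\qquad \|r\|^2=\frac12\int_{-1}^1r^2 .$$

Here $|\cdot|$ denotes Euclidean norm or cardinality. We write $[m]=\{1,\dots,m\}$ and $\mathrm{wt}$ for Hamming weight. The positive constants $c,C$ may change between occurrences and never depend on $n$ or $p$.

### 2.1. Construction

Fix $\eta\in(0,1)$ and let $p$ be large. Put $K=\lceil p^{1-\eta}\rceil$. Let $m=4^q$ be the largest power of four with $25m\le p$, so that $m>p/100$. Identify $k\in[m]$ with $(k',k'')\in\mathbb F_2^q\times\mathbb F_2^q$.

*The code.* We choose distinct characters $\chi_1,\dots,\chi_K$ of $\mathbb F_2^{2q}$, a vector $v\in\mathbb F_2^m$, and a $d$-to-one map $\pi:[m]\times\{1,2,3\}\to[N]$. Here $N=3m/d$ and $d$ is a large constant. For $y\in\mathbb R^K$ and $x\in\mathbb F_2^N$, define

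$$B_y(k)=m^{-1/2}\sum_{i=1}^Ky_i\chi_i(k),\qquad (Gx)_k=\sum_{l=1}^3x_{\pi(k,l)}\pmod 2 .$$

Then $\sum_kB_y(k)^2=|y|^2$. By Lemma 2 in the Appendix, the choices can be made so that the following hold for constants $\vartheta,\theta>0$.

(P1) If $y\ne0$, then $B_y(k)^2>|y|^2/(2m)$ for at least $\vartheta m$ values of $k$.

(P2) $\mathrm{wt}(Gx)\ge\mathrm{wt}(x)$ for every $x$.

(P3) Any collection of at most $\theta m$ rows of $G$ is linearly independent over $\mathbb F_2$.

(P4) If $u>0$ and $S=\{k:B_y(k)^2>u\}$ has at least $\vartheta m$ elements, then $\mathrm{wt}(Gx+v1_S)\ge\vartheta m/4$ for every $x$. The product $v1_S$ is coordinatewise.

*The slopes.* Fix sixteen distinct slopes $a_w\in\mathcal H$, indexed by $w=(w_0,\dots,w_3)\in\{\pm1\}^4$. For $T\subset\{0,1,2,3\}$, put $w_T=\prod_{l\in T}w_l$ and $h_T=16^{-1}\sum_ww_Tf_{a_w}$. Then

$$f_{a_w}=\sum_Tw_Th_T. \tag{2.1}$$

Write $h_l=h_{\{l\}}$. Let $T_k=\{1,2,3\}$ if $v_k=0$, and $T_k=\{0,1,2,3\}$ if $v_k=1$.

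*The covariates.* Take the following independent base variables: $V_1,\dots,V_m$ uniform on $[-1,1]$, $U$ uniform on $[0,1]$, a fair sign $\zeta$, and $\omega$ uniform on $\mathbb F_2^{2q}$. Using the bent function of Rothaus (1976), set

$$\xi_k=\zeta(-1)^{k'\cdot k''+\omega\cdot k}U .$$

Summing first over $k'$ shows that $m^{-1/2}\sum_k\chi_i(k)\xi_k=\pm U$. Define four families of *links*:

$$\begin{aligned}
g^{(1)}_i&=m^{-1/2}\sum_k\chi_i(k)\xi_k, && i\in[K],\\
g^{(2)}_k&=\xi_k+h_0(V_k), && k\in[m],\\
g^{(3)}_j&=\sum_{(k,l):\,\pi(k,l)=j}h_l(V_k), && j\in[N],\\
g^{(4)}_{k,T}&=h_T(V_k), && k\in[m],\ |T|\ge2,\ T\ne T_k .
\end{aligned}$$

A generic link is written $g_\ell$. Fix $a\in\mathcal H$, and put $\varphi=f_a$ and $\varrho=\varphi(1)$. Choose a constant $\kappa\in(0,1]$ with $\kappa|g_\ell|\le\varrho$ for all $\ell$. With further independent variables $W_\ell$, uniform on $[-1,1]$, define

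$$Z_\ell^\pm=\varphi^{-1}\{(\varrho-\kappa|g_\ell|/2)W_\ell\pm\kappa g_\ell/2\}.$$

Each link is now a difference of two sigmoid components:

$$\varphi(Z_\ell^+)-\varphi(Z_\ell^-)=\kappa g_\ell. \tag{2.2}$$

The covariates are the $V_k$ and the $Z^\pm_\ell$. They number $m+2(K+N+11m)\le25m$, and we complete them to $p$ with independent uniform variables. The pair belonging to $g^{(1)}_i$ is labelled $(X_i,X_{K+i})$. Denote this design by $P_0$.

To obtain a joint density, add independent $N(0,e^{-p})$ noise to each covariate and reflect the result into $[-1,1]$. Denote the resulting design by $P_*$.

### 2.2. Asymptotic properties

Let $D(\gamma,\gamma')^2=\sum_j\|\beta_jf_{\alpha_j}-\beta_j'f_{\alpha_j'}\|^2$. By Lemma 1,

$$D(\gamma,\gamma')^2\asymp\sum_j\{(\beta_j-\beta_j')^2+\beta_j'^2(\alpha_j-\alpha_j')^2\}. \tag{2.3}$$

For $L\ge2$ and $0\le\tau\le1/2$, let $\mathcal P(p,L,\tau)$ consist of the designs that satisfy three conditions.

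(C1) $X$ has a continuous density on $[-1,1]^p$ and has the same law as $-X$. Its marginal densities lie between $1/L$ and $L$.

(C2) For all $\gamma,\gamma'\in\Gamma$,
$$L^{-1}D(\gamma,\gamma')^2\le \mathrm E\{F_\gamma(X)-F_{\gamma'}(X)\}^2\le L\,D(\gamma,\gamma')^2 .$$

(C3) For all odd square-integrable $r_1,\dots,r_p$, we have $\mathrm E\{\sum_jr_j(X_j)\}^2\ge\tau\sum_j\|r_j\|^2$.

Condition (C1) gives the centering and Condition (A4) of Wu et al. (2014). Condition (C2) is a uniform counterpart of their (A2) and (A6), allowing for the fact that $\alpha_j$ is unidentified when $\beta_j=0$. It implies that the Gram matrix of the $2p$ variables $f_{\alpha_j}(X_j)$ and $\partial_\alpha f_{\alpha_j}(X_j)$ has eigenvalues between two positive constants, for every $\alpha$. The classical asymptotic variance of each $\hat\beta_j$ is therefore $O(1/n)$, uniformly in $p$, wherever it is defined.

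Condition (C3) limits concurvity (Buja, Hastie, and Tibshirani (1989)) and is empty when $\tau=0$. It is the usual identifiability condition for nonparametric additive models. Guo and Zhang (2019) verify conditions of this kind for well-conditioned Gaussian copulas.

**Theorem 1.** *Fix $\eta\in(0,1)$. There are constants $L_0,c,p_0$, depending only on $\eta$ and $\mathcal H$, such that $P_*\in\mathcal P(p,L_0,0)$ for all $p\ge p_0$. Moreover, for every $n$ and every $0<b\le c\min\{1,(p/n)^{1/2}\}$, there are priors $\Pi_1,\dots,\Pi_K$ on $\Gamma_1$ with the following properties.*

(i) *Under $\Pi_i$, $\beta_i=b$ and $\beta_{K+i}=-b$. The other coefficients with $j\le2K$ vanish, and $|\beta_j|\le10b/\sqrt p$ for $j>2K$.*

(ii) *Let $Q_i$ be the law of the sample under $P_*$ and $\Pi_i$. There is one law $Q$ with $\mathrm{TV}(Q_i,Q)\le e^{-cp}$ for all $i$.*

Thus one pair of covariates carries a fixed fraction of $|\beta|^2$, and the data contain almost no information about which pair it is. With $1/0=\infty$, define

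$$\rho_1=\left\{\frac{\min(p,\tau^{-1})}{n}\right\}^{1/2},\qquad \rho_\infty=\left\{\frac{\min(p,\tau^{-1}\log p)}{n}\right\}^{1/2}.$$

**Theorem 2.** *There are constants $L_1,c,p_0$, depending only on $\mathcal H$, with the following property. For $p\ge p_0$ and $0\le\tau\le1/2$, there is a design in $\mathcal P(p,L_1,\tau)$ such that, for all $n$, every estimator satisfies*

$$\sup_{\gamma\in\Gamma_1}\mathrm P_\gamma\{|\hat\beta_1-\beta_1|\ge c\min(1,\rho_1)\}\ge\frac13,$$

$$\sup_{\gamma\in\Gamma_1}\mathrm P_\gamma\Big\{\max_j|\hat\beta_j-\beta_j|\ge c\min(1,\rho_\infty)\Big\}\ge\frac9{10}.$$

*The estimator may use the design distribution.*

**Theorem 3.** *Fix $L$ and let $n\to\infty$, with $p\ge2$. The following bounds are uniform in $\tau$, in the design in $\mathcal P(p,L,\tau)$, and in $\gamma\in\Gamma$.*

(i) *If $p\log n=o(n)$, a global nonlinear least squares estimator exists with probability tending to one, and $D(\hat\gamma,\gamma)=O_p\{(p/n)^{1/2}\}$.*

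(ii) *If $p^2\le n$ and the design distribution is known, there is an estimator with $|\hat\beta_1-\beta_1|=O_p(\rho_1)$, and one with $\max_j|\hat\beta_j-\beta_j|=O_p(\rho_\infty)$.*

**Remark 1.** Suppose $L\ge L_1$, $\tau=0$, $p\ge p_0$ and $p\log n=o(n)$. Then one coordinate, the maximum norm and the Euclidean norm of $\beta$ all have the minimax rate $(p/n)^{1/2}$. This is the smallest $\delta_n$ that can be guaranteed for the initial coefficient estimates of the garrote. If the slopes were known, (1.1) would be a well-conditioned linear model. Ordinary least squares would then attain $n^{-1/2}$ for one coordinate and $\{(\log p)/n\}^{1/2}$ in the maximum norm, on the same designs.

**Remark 2.** Independent uniform covariates with zero coefficients can be appended to the design. Theorem 2 therefore holds for models with at most $\nu$ nonzero coefficients, for any $p_0\le\nu\le p$, with $\nu$ replacing $p$ in the rates. This remains true if a set of $\nu$ covariates containing the support is revealed.

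## 3. Screening for High-Dimensional Nonlinear Regressions

The screening theory of Wu et al. (2014) retains covariates whose marginal coefficients are large enough. One might hope that iteration or joint fitting would also retain every covariate whose coefficient in the joint model is large. The next result limits every such procedure.

**Theorem 4.** *Fix $\eta\in(0,1)$. There are constants $L_2,c,p_0$, depending only on $\eta$ and $\mathcal H$, with the following property. For $p\ge p_0$ and $0\le\tau\le1/2$, there is a design in $\mathcal P(p,L_2,\tau)$ such that, for every $n$ and every rule $\hat{\mathcal M}$ with $|\hat{\mathcal M}|\le p^{1-\eta}$, some $\gamma\in\Gamma_1$ and some $i$ satisfy*

$$\beta_i=\max_j|\beta_j|=c\min(1,\rho_\infty),\qquad \mathrm P_\gamma(i\in\hat{\mathcal M})\le\frac1{10}.$$

*All but two of the coefficients of $\gamma$ are at most $10\beta_i/\sqrt p$ in absolute value.*

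**Remark 3.** If $\tau=0$ and $p$ is a fixed fraction of $n$, the coefficient that is missed does not tend to zero. The theorem covers the iterative algorithm of Wu et al. (2014) whenever its output has at most $p^{1-\eta}$ covariates.

## 4. Discussion

The two terms in $\rho_1$ describe what the parametric form contributes. The term $(\tau n)^{-1/2}$ comes from separating one component from arbitrary additive functions of the other covariates. The term $(p/n)^{1/2}$ is the global error of the parametric fit. In the worst case, the sigmoid form yields nothing better than the smaller of the two, even when the classical variance formula predicts $n^{-1/2}$.

The results have three limitations. First, the design is adversarial, and its condition number comes from a compactness argument. We make no claim for condition numbers close to one. Second, the least favorable parameters depend on $n$ and contain many coefficients of size $O(n^{-1/2})$. Our bounds therefore do not contradict the fixed-dimensional results of Wu et al. (2014), and they do not address support recovery when every nonzero coefficient is large. Third, the sharpness for general $\tau$ is proved only for a known design with $p^2\le n$.

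## Appendix: Proofs

### A.1. Sigmoids and codes

Let $\dot f_{\alpha,\alpha'}=(f_\alpha-f_{\alpha'})/(\alpha-\alpha')$, with $\dot f_{\alpha,\alpha}=\partial_\alpha f_\alpha$. Define the cone

$$\mathcal R=\{sf_\alpha+t\dot f_{\alpha,\alpha'}:s,t\in\mathbb R,\ \alpha,\alpha'\in\mathcal H\}.$$

It contains every difference $\beta f_\alpha-\beta'f_{\alpha'}=(\beta-\beta')f_\alpha+\beta'(\alpha-\alpha')\dot f_{\alpha,\alpha'}$.

**Lemma 1.** *For finitely many distinct slopes, the functions $f_\alpha$ and $\partial_\alpha f_\alpha$ are linearly independent on $[-1,1]$. Uniformly on $\mathcal H^2$, we have $\|sf_\alpha+t\dot f_{\alpha,\alpha'}\|^2\asymp s^2+t^2$. The unit sphere of $\mathcal R$ is compact, and $\|r\|_\infty+\|r'\|_\infty\le C\|r\|$ on $\mathcal R$.*

*Proof.* A relation $\sum_\alpha(s_\alpha f_\alpha+t_\alpha\partial_\alpha f_\alpha)=0$ extends to the real line by analyticity. Letting $x\to\infty$ gives $\sum s_\alpha=0$. Also,

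$$f_\alpha(x)-\tfrac12\sim-e^{-\alpha x},\qquad \partial_\alpha f_\alpha(x)\sim xe^{-\alpha x}.$$

Multiply the relation by $e^{\alpha x}$, where $\alpha$ is the smallest slope that occurs. This gives first $t_\alpha=0$ and then $s_\alpha=0$, which proves independence.

The pair $(f_\alpha,\dot f_{\alpha,\alpha'})$ is thus linearly independent at every point of the compact set $\mathcal H^2$. It also varies continuously in $C^1[-1,1]$. The other assertions follow. ∎

In particular, the sixteen functions $h_T$ are linearly independent.

**Lemma 2.** *There are constants $d,\vartheta,\theta$, depending only on $\eta$, for which* (P1)–(P4) *can be satisfied for all large $p$.*

*Proof.* Bourgain (1989, Theorem 1) proved the following. For $s>2$, any $m$ orthogonal functions bounded by one on a probability space contain a subfamily of size at least $m^{2/s}$ on which $\|\sum y_i\chi_i\|_{L^s}\le C_s|y|$.

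Apply this to the characters with $2/s=1-\eta/2$, and keep $K$ of them. For uniformly random $k$, the variable $A=mB_y(k)^2/|y|^2$ has mean one. Hölder's inequality gives

$$\tfrac12\le\mathrm E[A1\{A>1/2\}]\le C_s^2\,\mathrm P(A>1/2)^{1-2/s}.$$

This proves (P1).

Let $d$ be three times a large power of two. Choose $\pi$ and $v$ independently and uniformly. Call each pair $(k,l)$ a slot of row $k$.

For (P2), fix $x$ of weight $t=zN\ge1$, and mark the slots that are mapped into its support. The marks form a uniform $dt$-subset of the $3m$ slots. Equivalently, mark slots independently with probability $z$ and condition on obtaining $dt$ marks. The number $dt$ is both the mean and a mode of the binomial count. By Markov's inequality, the conditioning event therefore has probability at least $1/(6dt)$.

Under independent marking, a row has an odd number of marks with probability $3z-6z^2+4z^3\ge3z/4$. Chernoff's bound shows that fewer than $dt/8$ rows are odd with probability at most $e^{-dt/32}$.

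If there are $dt$ marks and fewer than $dt/8$ odd rows, then at least $dt/4$ rows have two or more marks. The expected number of such rows is at most $3z^2m=zdt$, so this has probability at most $(4ez)^{dt/4}$. Hence, for an absolute constant $c_0>0$,

$$\mathrm P\{\mathrm{wt}(Gx)<dt/8\}\le6dt\,\min\{e^{-1/32},(4ez)^{1/4}\}^{dt}\le6dt\,(z/e)^{c_0dt}.$$

There are at most $(e/z)^t$ vectors of weight $t$. For large $d$, (P2) therefore fails with probability at most $\sum_{t\ge1}6dt\,e^{-(c_0d-1)t}<1/4$.

For (P3), if $t\le\theta m$ rows sum to zero, their slots are mapped into at most $u=\lfloor3t/2\rfloor$ points. For small $\theta$, the probability that some $t$ rows do so is at most

$$\binom mt\binom Nu\Big(\frac uN\Big)^{3t}\le\Big(\frac{em}t\Big)^t\Big(\frac{3et}{2N}\Big)^{3t/2}\le\{C_d(t/m)^{1/2}\}^t .$$

The sum over $1\le t\le\theta m$ is less than $1/4$ if $\theta$ is small enough.

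For (P4), each set $S$ is determined by the signs of the $2m$ linear forms $B_y(k)\pm\sqrt u$ in the $K+1$ variables $(y,\sqrt u)$. There are at most $(4m+1)^{K+1}=e^{o(m)}$ such sign patterns. Given $\pi$, $x$ and $S$, the coordinates of $Gx+v1_S$ in $S$ are independent fair bits. By Hoeffding's inequality, (P4) fails with probability at most $2^Ne^{o(m)}e^{-\vartheta m/8}$. This tends to zero when $d>48/\vartheta$. ∎

### A.2. Conditioning of the design

Changing the signs of $V$, $\zeta$, $W$ and the appended variables shows that $P_0$ is symmetric. Each link has a symmetric law whose support is a nondegenerate interval. Only finitely many such laws occur as $m$ varies.

Given $g_\ell$, the variable $\varphi(Z^+_\ell)$ is uniform on an interval of length between $\varrho$ and $2\varrho$. This interval contains $[0,\varrho]$ if $g_\ell\ge0$, and contains $[-\varrho,0]$ if $g_\ell\le0$. The same holds for $Z_\ell^-$ with the signs reversed. Thus all marginal densities of $P_0$ lie between positive constants.

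**Lemma 3.** *Under $P_0$, $\mathrm E\{\sum_jr_j(X_j)\}^2\le C\sum_j\|r_j\|^2$ for all odd square-integrable $r_j$.*

*Proof.* It suffices to divide the covariates into a bounded number of classes such that, given $U$, the members of each class are symmetric and pairwise independent. The terms within a class are then orthogonal.

The $V_k$ and the appended variables form one class. The signs of the $\xi_k$ are fair and uncorrelated, hence pairwise independent, and the same is true of the signs of the $g_i^{(1)}$. Each of the first two families of links therefore gives two classes, one for the $Z^+_\ell$ and one for the $Z^-_\ell$.

A link in the last two families involves at most $d$ of the $V_k$, and each $V_k$ occurs in at most 13 of these links. Color these links with at most $13d$ colors so that links of one color share no $V_k$. Each color gives two more classes. ∎

For real numbers $y_\ell$ and odd functions $r_k$, the definitions give

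$$\sum_kr_k(V_k)+\sum_\ell y_\ell g_\ell=\sum_k(r_k+u_k)(V_k)+\sum_k\{y^{(2)}_k+B_{y^{(1)}}(k)\}\xi_k, \tag{A.1}$$

where

$$u_k=y_k^{(2)}h_0+\sum_{l=1}^3y^{(3)}_{\pi(k,l)}h_l+\sum_{|T|\ge2,\,T\ne T_k}y^{(4)}_{k,T}h_T .$$

The $2m$ terms on the right of (A.1) are orthogonal.

**Lemma 4.** *Under $P_0$, $\mathrm E\{\sum_jr_j(X_j)\}^2\ge c\sum_j\|r_j\|^2$ for all $r_j\in\mathcal R$.*

*Proof.* The appended variables are independent of the rest and may be ignored. Suppose the assertion fails. Then there is a sequence of designs, with $m$ allowed to vary, and of functions $r_j\in\mathcal R$ such that

$$\sum_j\|r_j\|^2=1,\qquad \mathrm E\Big\{\sum_jr_j(X_j)\Big\}^2\to0. \tag{A.2}$$

We twice use the following consequence of compactness. Let $\Phi,\Psi\ge0$ be continuous and homogeneous of degree two on a cone with compact unit sphere. Suppose that $\Psi$ vanishes wherever $\Phi$ does. Then for each $\varepsilon>0$ there is $C_\varepsilon$ with

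$$\Psi(r)\le\varepsilon\|r\|^2+C_\varepsilon\Phi(r). \tag{A.3}$$

If $\sum\|r\|^2$ is bounded and $\sum\Phi(r)\to0$, it follows that $\sum\Psi(r)\to0$, however many terms the sums have.

*Step 1: each pair reduces to its link.* Let $r_\ell^\pm$ be the functions attached to $Z^\pm_\ell$, and from now on let $r_k$ be the function attached to $V_k$. Put

$$\Phi_\ell(r^+,r^-)=\mathrm E\,\mathrm{var}\{r^+(Z_\ell^+)+r^-(Z_\ell^-)\mid g_\ell\}.$$

The pairs are independent given the base variables, so (A.2) implies $\sum_\ell\Phi_\ell(r^+_\ell,r^-_\ell)\to0$.

Suppose $\Phi_\ell(r^+,r^-)=0$, and let $A^\pm=r^\pm\circ\varphi^{-1}$. By continuity, for every small $|t|$ the function $w\mapsto A^+(w+t)+A^-(w-t)$ is constant on $|w|\le\varrho-|t|$. Taking $t=0$ and using oddness gives $A^-=-A^+$. Differentiating in $w$ then shows that $A^+$ has constant derivative. Hence $(r^+,r^-)$ is a multiple of $(\varphi,-\varphi)$.

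Only finitely many functionals $\Phi_\ell$ occur. Apply (A.3) on $\mathcal R^2$, with $\Psi$ the squared distance to the line through $(\varphi,-\varphi)$. We obtain numbers $y_\ell$ such that

$$\sum_{\ell,\pm}\|r^\pm_\ell\mp y_\ell\varphi/\kappa\|^2\to0. \tag{A.4}$$

By Lemma 3 and (2.2), the expression (A.1) tends to zero in $L^2$. Writing $B=B_{y^{(1)}}$, we conclude that

$$\sum_k\|r_k+u_k\|^2\to0,\qquad\sum_k\{y^{(2)}_k+B(k)\}^2\to0. \tag{A.5}$$

*Step 2: each $r_k$ reduces to a change of slope.* The functions $u_k$ belong to $\mathcal K=\mathrm{span}\{h_T:T\ne\emptyset\}$. This space consists of the combinations of the $f_{a_w}$ whose coefficients sum to zero. By Lemma 1,

$$\mathcal R\cap\mathcal K=\{t(f_{a_w}-f_{a_{w'}}):t\in\mathbb R,\ w,w'\in\{\pm1\}^4\}.$$

Apply (A.3) on $\mathcal R$ to the squared distances from $\mathcal K$ and from $\mathcal R\cap\mathcal K$. There are $\bar r_k\in\mathcal R\cap\mathcal K$ with $\sum_k\|r_k-\bar r_k\|^2\to0$.

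Write $\bar r_k=\sum_{T\neq\emptyset}z_{k,T}h_T$ and $z_{k,l}=z_{k,\{l\}}$. Put $s_{k,0}=B(k)$, and $s_{k,l}=-y^{(3)}_{\pi(k,l)}$ for $l=1,2,3$. Since the $h_T$ are linearly independent, (A.5) gives

$$\sum_k\Big\{z_{k,T_k}^2+\sum_{l=0}^3(z_{k,l}-s_{k,l})^2+\sum_{|T|\ge2,\,T\ne T_k}(z_{k,T}+y^{(4)}_{k,T})^2\Big\}\to0. \tag{A.6}$$

*Step 3: the code excludes these changes.* If $\bar r_k=t(f_{a_w}-f_{a_{w'}})$, then $z_{k,T}=t(w_T-w'_T)$. Its square is $4t^2$ if $w$ and $w'$ differ at an odd number of positions in $T$, and is zero otherwise. Therefore $|z_{k,T}|\le\max_l|z_{k,l}|$, and for every $u>0$,

$$1\{z_{k,T}^2>u\}=\sum_{l\in T}1\{z_{k,l}^2>u\}\pmod2. \tag{A.7}$$

We integrate over level sets, as in the usual proof of Cheeger's inequality. Let

$$x(u)_j=1\{(y_j^{(3)})^2>u\},\qquad S(u)=\{k:B(k)^2>u\},\qquad \Lambda(u)=\mathrm{wt}\{Gx(u)+v1_{S(u)}\}.$$

The $k$th coordinate of $Gx(u)+v1_{S(u)}$ is $\sum_{l\in T_k}1\{s_{k,l}^2>u\}$ modulo two. By (A.7), it can equal one only if $z_{k,T_k}^2>u$, or if $u$ lies between $z_{k,l}^2$ and $s_{k,l}^2$ for some $l$. Thus

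$$\int_0^\infty \Lambda(u)\,du\le\sum_kz_{k,T_k}^2+\sum_{k,l}|z_{k,l}^2-s_{k,l}^2|\to0.$$

The convergence follows from (A.6), the Cauchy–Schwarz inequality, and the boundedness of $\sum z_{k,l}^2$.

By (P1) and (P4), $\Lambda(u)\ge\vartheta m/4$ for $0<u<|y^{(1)}|^2/(2m)$. Hence $|y^{(1)}|\to0$. By (P2), $\Lambda(u)\ge\mathrm{wt}\{x(u)\}-|S(u)|$. Integration gives

$$|y^{(3)}|^2\le\int_0^\infty \Lambda(u)\,du+|y^{(1)}|^2\to0 .$$

Consequently $\sum s_{k,l}^2=|y^{(1)}|^2+d|y^{(3)}|^2\to0$. By (A.6), $\sum z_{k,l}^2\to0$, and so $\sum z_{k,T}^2\to0$. This gives $\sum_k\|r_k\|^2\to0$. Equations (A.5) and (A.6) give $|y^{(2)}|\to0$ and $|y^{(4)}|\to0$, and then (A.4) gives $\sum\|r_\ell^\pm\|^2\to0$. This contradicts (A.2). ∎

### A.3. Proof of Theorem 1

*The design.* Let $X\sim P_0$, and let $\tilde X\sim P_*$ be its perturbation. The reflected Gaussian kernel is continuous, symmetric in its arguments, and invariant under a joint change of sign. It preserves the symmetry and the marginal density bounds, so (C1) holds.

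We have $\mathrm E|\tilde X-X|^2\le pe^{-p}$. By Lemma 1, for $r_j\in\mathcal R$,

$$\mathrm E\Big[\sum_j\{r_j(\tilde X_j)-r_j(X_j)\}\Big]^2\le Cpe^{-p}\sum_j\|r_j\|^2. \tag{A.8}$$

Together with Lemmas 3 and 4, this proves (C2) for large $p$.

*The priors.* Put $\delta=\kappa b/\sqrt m$. To draw from $\Pi_i$, take independent fair signs $\sigma_1,\dots,\sigma_N$ and set

$$w(k)=(\chi_i(k),\sigma_{\pi(k,1)},\sigma_{\pi(k,2)},\sigma_{\pi(k,3)}).$$

Give $V_k$ the coefficient $\delta$ and the slope $a_{w(k)}$. Give $Z_\ell^\pm$ the slope $a$ and the coefficients $\pm y_\ell/\kappa$, where

$$y^{(1)}_{i'}=\kappa b\,1\{i'=i\},\qquad y_k^{(2)}=-\delta\chi_i(k),\qquad y_j^{(3)}=-\delta\sigma_j,\qquad y_{k,T}^{(4)}=-\delta w(k)_T .$$

The appended covariates have coefficient zero. Since $\delta/\kappa\le10b/\sqrt p$, part (i) holds. Also $|\beta|^2\le102b^2\le1$ when $c$ is small.

*Indistinguishability under $P_0$.* By (2.1), (2.2) and (A.1),

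$$F_\gamma(X)=\delta\sum_k\{h_\emptyset(V_k)+o_kh_{T_k}(V_k)\},\qquad o_k=\chi_i(k)^{v_k}\prod_{l=1}^3\sigma_{\pi(k,l)}. \tag{A.9}$$

By (P3), any collection of at most $\theta m$ of the $o_k$ consists of independent fair signs. Let $Q^0$ be the law of the sample when all the $o_k$ in the first formula of (A.9) are replaced by independent fair signs.

Let $A$ be the $n\times m$ matrix of observed values of $h_{T_k}(V_k)$. Its entries are independent, centered and bounded. Such a matrix has operator norm at most $C(\sqrt n+\sqrt m+t)$, except with probability $2e^{-t^2}$ (Vershynin (2018, Theorem 4.4.5)).

Take $t=\sqrt m$ and condition on covariates for which this bound holds. After subtraction of the known terms $\delta\sum_kh_\emptyset(V_k)$, the response vector is $N(\mu,I_n)$, where $\mu=\delta Ao$. For every sign vector $o$,

$$|\mu|^2\le C\delta^2(n+m)m\le Cb^2(n+m)\le Cc^2m,$$

where $c$ is the constant in the restriction on $b$.

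Let $\phi_n$ be the standard Gaussian density on $\mathbb R^n$, and let $M=\lfloor\theta m\rfloor+1$. The $M$th derivative in $t$ of $\phi_n(\cdot-t\mu)$ has $L^1$ norm

$$|\mu|^M\,\mathrm E|\mathrm{He}_M(\epsilon)|\le|\mu|^M\sqrt{M!},$$

where $\mathrm{He}_M$ is the Hermite polynomial. Hence the Taylor polynomial of degree $M-1$ approximates $\phi_n(\cdot-\mu)$ in $L^1$ within $|\mu|^M/\sqrt{M!}$.

That polynomial has degree at most $\theta m$ in $o$. Its expectation under $\Pi_i$ therefore equals its expectation under independent signs. The conditional total variation distance is at most

$$\frac{\max_o|\mu|^M}{\sqrt{M!}}\le\Big(\frac{eCc^2}{\theta}\Big)^{M/2}\le e^{-\theta m}$$

for small $c$. The unconditional distance from $Q^0$ is at most $e^{-\theta m}+2e^{-m}$.

*Passage to $P_*$.* Perturb the covariates while leaving the responses unchanged, and let $Q$ be the image of $Q^0$. This operation does not increase total variation.

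It remains to change each response mean from $F_\gamma(X)$ to $F_\gamma(\tilde X)$. Two Gaussian laws with identity covariance differ in total variation by at most the distance between their means. By (A.8), the change costs at most $C|\beta|(npe^{-p})^{1/2}\le Cpe^{-p/2}$. Part (ii) follows after decreasing $c$ and increasing $p_0$. ∎

### A.4. Proofs of Theorems 2 and 4

Apply Theorem 1 with $\eta/2$ in place of $\eta$. For Theorem 2, take $\eta=1/2$. Use the design

$$(1-\tau)P_*+\tau\,\mathrm{Unif}[-1,1]^p .$$

It lies in $\mathcal P(p,2L_0,\tau)$, because odd functions of different coordinates are orthogonal under the uniform law.

Reveal which observations come from the uniform component. Let $Q_i^\tau$ be the law of this labelled sample under $\Pi_i$. Let $R_i$ be the corresponding law in which the uniform observations have response mean zero.

The law $R_i$ is the image of $Q_i$ under a randomization that does not depend on $i$. Hence $\mathrm{TV}(R_i,R)\le e^{-cp}$ for one law $R$. Since $|f_\alpha|\le1/2$, convexity of the Kullback–Leibler divergence gives

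$$\mathrm{KL}(Q_i^\tau,R_i)\le\frac{n\tau}{8}\cdot102b^2\le13n\tau b^2. \tag{A.10}$$

*One coordinate.* Take $b=c_1\min(1,\rho_1)$, with $c_1$ small. Then (A.10) is at most $13c_1^2$, and Pinsker's inequality gives $\mathrm{TV}(Q_1^\tau,Q_2^\tau)\le1/3$ for large $p$. We have $\beta_1=b$ under $\Pi_1$ and $\beta_1=0$ under $\Pi_2$. Under one of these priors, any estimator therefore has error at least $b/2$ with probability at least $1/3$.

*Screening.* Take $b=c_1\min(1,\rho_\infty)$. Let $I$ be uniform on $[K]$, and consider the event $E=\{I\in\hat{\mathcal M}\}$. When the sample is drawn from $R_I$, its probability is at most

$$p^{1-\eta}/K+e^{-cp}\le p^{-\eta/4}.$$

For any two laws, data processing gives $P(E)\log\{1/P'(E)\}\le\mathrm{KL}(P,P')+\log2$. When the sample is drawn from $Q_I^\tau$, it follows that

$$\mathrm P(E)\le\frac{13c_1^2\log p+\log2}{(\eta/4)\log p}\le\frac1{10}$$

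for small $c_1$ and large $p$. Some $i$ and some $\gamma$ in the support of $\Pi_i$ satisfy the same bound. This proves Theorem 4.

*Maximum norm.* Let $\hat{\mathcal M}$ consist of one maximizer of $\hat\beta_j$ over $j\le K$. If $\max_j|\hat\beta_j-\beta_j|<b/2$, then $\hat{\mathcal M}=\{I\}$. The preceding bound completes the proof of Theorem 2. ∎

### A.5. Proof of Theorem 3

(i) Write $\mathrm P_n$ for the sample average. Let $\Delta=F_{\gamma'}-F_\gamma=\sum_jr_j$ and $D=D(\gamma',\gamma)$. We first show that, with probability tending to one,

$$\mathrm P_n\Delta^2\ge D^2/(8L)\quad\text{for all }\gamma,\gamma'. \tag{A.11}$$

Divide $[-1,1]$ into $J=J_0p$ equal cells, with interior endpoints $t_l$. Put

$$\psi(x)=(1,J^{-1/2}1\{x\ge t_1\},\dots,J^{-1/2}1\{x\ge t_{J-1}\})^T .$$

Stack the $\psi(X_j)$ into a vector $\Psi$, so that $|\Psi|^2\le2p$. Replace each $r_j$ by the step function that takes its values at the left endpoints. By Lemma 1, this gives a vector $z$ with $|z|\le CD$ and $|z^T\Psi-\Delta|\le CD/J_0$.

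We use the matrix Chernoff inequality (Tropp (2012, Theorem 1.1)). If $n$ independent positive semidefinite $k\times k$ matrices have mean $I$ and norm at most $R$, their average dominates $I/2$, except with probability $ke^{-n/(8R)}$.

Apply this to $\Psi\Psi^T+\varepsilon I$, multiplied on both sides by the inverse square root of its mean. Here $k=J_0p^2$ and $R=1+2p/\varepsilon$. Since $p\log n=o(n)$, with probability tending to one,

$$\mathrm P_n(z^T\Psi)^2\ge\tfrac12\mathrm E(z^T\Psi)^2-\tfrac\varepsilon2|z|^2\quad\text{for all }z.$$

By (C2), a small constant $\varepsilon$ and a large constant $J_0$ give (A.11). On this event the least squares criterion is coercive in $\beta$, so it has a minimizer.

For $x\in[-1,1]$, put $e_t(x)=\mathrm{sign}(x)1\{|x|>t\}$. Every $r\in\mathcal R$ satisfies $r(x)=\int_0^1r'(t)e_t(x)\,dt$. Hence

$$|\mathrm P_n\epsilon\Delta|\le CD\Big[\sum_j\int_0^1\{\mathrm P_n\epsilon\, e_t(X_j)\}^2dt\Big]^{1/2}.$$

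The expression in brackets has mean at most $p/n$. At the least squares estimator, $\mathrm P_n\Delta^2\le2\mathrm P_n\epsilon\Delta$. Together with (A.11), this proves (i).

(ii) By (i) and (2.3), it suffices to attain $(\tau n)^{-1/2}$ and $\{(\log p)/(\tau n)\}^{1/2}$ when $\tau>0$. We use a standard one-step correction.

By compactness, there are finitely many odd orthonormal functions $\phi_1,\dots,\phi_s$, depending only on $\mathcal H$, such that

$$\sum_l\langle r,\phi_l\rangle^2\ge\|r\|^2/4\quad\text{for all }r\in\mathcal R. \tag{A.12}$$

By (C3), the map $\sum_kr_k(X_k)\mapsto\langle r_j,\phi_l\rangle$ is well defined on odd additive functions and has norm at most $\tau^{-1/2}$. Let $\psi_{jl}(X)$ represent it, with $\mathrm E\psi_{jl}^2\le1/\tau$. This function is known because the design is known.

Compute the least squares estimator $\hat\gamma$ from half of the sample. For the other half, form

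$$\langle\hat\beta_jf_{\hat\alpha_j},\phi_l\rangle+\psi_{jl}(X)\{Y-F_{\hat\gamma}(X)\}.$$

Given the first half, these variables have mean $\langle\beta_jf_{\alpha_j},\phi_l\rangle$ and variance at most $(1+\|F_{\hat\gamma}-F_\gamma\|_\infty^2)/\tau$. By Lemma 1 and part (i),

$$\|F_{\hat\gamma}-F_\gamma\|_\infty^2\le CpD(\hat\gamma,\gamma)^2=O_p(p^2/n)=O_p(1).$$

Their averages therefore have error $O_p\{(\tau n)^{-1/2}\}$ for $j=1$.

For all $j$ at once, take medians of averages over $\lceil C\log p\rceil$ groups. The Chebyshev and Chernoff inequalities bound all $ps$ errors by $O_p[\{(\log p)/(\tau n)\}^{1/2}]$.

Finally, for each $j$, choose the coefficient and slope whose $s$ inner products are closest to the estimated ones. By (A.12) and Lemma 1, the error in the coefficient is at most a constant times the error in the inner products. ∎
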